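# A SHORT CONVERGENCE PROOF FOR BILEVEL AGENTIC REWARD SHAPING VIA FINITE MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bilevel Agentic Reward Shaping (BARS) alternates one soft policy iteration step with one stochastic hypergradient step. The existing proof of its $O(1/\sqrt K)$ rate combines Bellman contraction, policy improvement, Hessian estimates, an imported distribution-mismatch bound, and two error recursions. This paper gives a self-contained proof that needs none of them. In a task with $T$ turns, the current policy is a fixed Lipschitz function of the last $T$ reward parameters, and this function returns the optimal policy when its arguments coincide. BARS is therefore a gradient method with bounded delay, and both convergence bounds follow in a few lines. The argument also improves the lower-level rate to $O(1/K)$. Like the original proof, ours uses an unbiasedness identity for the upper-level bound. The preference estimator printed in the BARS paper needs a change of normalizer to satisfy this identity, and we show by example that the bound can fail without a correction.

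## 1 INTRODUCTION

Language model agents act over several turns but are often graded only at the end. Learned turn-level rewards make this feedback denser, at the cost of coupling two problems: the reward trains the policy, and the policy supplies the data that train the reward. BARS (Anonymous, 2026) treats this coupling as a bilevel problem. Theorem 1 of the BARS paper states that, over $K$ iterations, both the average policy error and the average squared hypergradient are $O(1/\sqrt K)$.

That proof embeds the task in a discounted infinite-horizon model and follows the analysis of Zeng et al. (2022). In that analysis, old policy errors decay but never vanish, so they must be tracked through recursions. Smoothness of the objective and bias of the gradient are then estimated separately.

In this paper, we keep the horizon finite. A policy update at one turn reads the old policy only at later turns, so $T$ updates erase the old policy completely. The expected reward update is then a single function $\Gamma(\theta_k,\theta_{k-1},\ldots,\theta_{k-T})$, and $\Gamma(\theta,\ldots,\theta)$ is the true hypergradient. One Lipschitz bound on $\Gamma$ controls both smoothness and bias. We make three contributions.

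**1. Finite-Memory Proof.** We prove both convergence bounds under the original assumption and step size, using three elementary lemmas (Table 1). No external result on reinforcement learning (RL) is invoked.

**2. Sharper Guarantees.** Our constants do not depend on the numbers of states and actions. The proof allows random environment feedback and $\gamma=1$, and a short addition gives the lower-level rate $O(1/K)$.

**3. A Necessary Correction.** The original proof identifies the mean of the estimator with the hypergradient formula. With the printed normalizer and at least four rollouts per prompt, this identification can fail, and so can the upper-level bound itself. We prove that bound for the unbiased estimator that the original proof analyzes. For the printed estimator, we prove it up to an $O(\lambda^2)$ term, where $\lambda$ is the weight of the preference loss.

Table 1: Ingredients of the two proofs. Numbers in the middle column refer to the BARS paper.

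| Step | Original proof | This paper |
|---|---|---|
| Policy tracking | Contraction, policy improvement, and an error recursion (Claims 2–4, (20)–(22)) | $T$ updates erase the old policy |
| Smoothness | Hessians of the losses, policy, and objective (Lemmas 5, 6, 8, 9) | $\Gamma$ is Lipschitz |
| Gradient bias | Imported bound with a factor $\sqrt{\lvert\mathcal S\rvert\lvert\mathcal A\rvert}$ (Claim 5, (24)–(28)) | $\Gamma$ is Lipschitz |
| Gradient at the current policy | A second recursion for squared errors ((30)–(32)) | Expanding one inner product |

## 2 RELATED WORK

**Bilevel RL.** The closest earlier analysis is that of Zeng et al. (2022), who study the same alternation for inverse RL using contraction and an ergodicity assumption. Yang et al. (2025, Propositions 5.1–5.2) derive the hypergradient for losses of several trajectories, and Thoma et al. (2024) treat contextual problems with an inexact lower-level oracle. Our Lemma 2 is this known formula, which also appears in the BARS paper. Recent work considers actor-critic updates (Zeng et al., 2026) and parameterized inner loops (Saxena et al., 2026). These are different algorithms, and we know of no proof of the BARS theorem other than the original.

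**Policy Iteration.** Finite termination over a finite horizon is a form of backward induction. Hu et al. (2026, Theorem 1) state it for unregularized policy iteration with a fixed reward. The soft Bellman equations (Haarnoja et al., 2017) and the expression of the value gap through KL divergences (Mei et al., 2020; O'Donoghue, 2022) are also known, and we rederive them. Our $O(1/K)$ bound reflects the local quadratic convergence of soft policy iteration (Cen et al., 2022; Liu et al., 2024).

**Stochastic Gradients.** Our last step is the descent argument of Ghadimi & Lan (2013), with the inner-product expansion used for delayed gradients by Lian et al. (2015). What we add is the reduction to that setting, through finite termination under a *changing* reward. Our counterexample builds on the familiar fact that outcome-dependent normalization reweights prompts (see, e.g., Heckel et al., 2026).

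## 3 PRELIMINARIES

An episode starts at a prompt $s_1=x\sim\mathcal D$ and lasts $T$ turns. At turn $t$, the agent draws $a_t\sim\pi(\cdot|s_t)$ and moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$. A state records the whole history and hence determines its turn. As in the original proof, the spaces $\mathcal S$ and $\mathcal A$ are finite. The success reward $r_{\rm succ}$ vanishes before turn $T$, and its final value $r_{\rm succ}(y)\in\{0,1\}$ labels the trajectory $y=(s_1,a_1,\ldots,s_T,a_T)$.

Fix $\gamma\in(0,1]$, $\beta>0$, and a reference policy $\pi_{\rm ref}>0$. Write $\rho^\pi(s,a)=\log\frac{\pi(a|s)}{\pi_{\rm ref}(a|s)}$. For a reward $r_\theta$, the regularized values of $\pi$ are

$$Q^\pi_\theta(s,a)=r_\theta(s,a)+\gamma E[V^\pi_\theta(S')\mid s,a],\qquad V^\pi_\theta(s)=E_{a\sim\pi(\cdot|s)}\big[Q^\pi_\theta(s,a)-\beta\rho^\pi(s,a)\big],\tag{1}$$

where $S'$ is the next state and $V^\pi_\theta=0$ after turn $T$.

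## 4 PROBLEM FORMULATION

This section restates the BARS problem in compact notation.

### 4.1 Turn-Level Reward Parameterization

A language model $\pi_\theta$, twice differentiable in $\theta\in\mathbb R^d$, defines

$$r_\theta(s_t,a_t)=r_{\rm succ}(s_t,a_t)+\gamma^{1-t}\log\frac{\pi_\theta(a_t|s_t)}{\pi_{\rm ref}(a_t|s_t)},\qquad r_\theta(y)=\sum_{t=1}^T\gamma^{t-1}r_\theta(s_t,a_t).\tag{2}$$

### 4.2 Bilevel Optimization

Let $\phi(z)=\log(1+e^{-z})$. The cross-entropy (CE) and direct preference optimization (DPO) losses are

$$\begin{aligned}l_{\rm ce}(\theta;y)&=\phi\big((2r_{\rm succ}(y)-1)\,r_\theta(y)\big),\\ l_{\rm dpo}(\theta;y,y')&=r_{\rm succ}(y)\big(1-r_{\rm succ}(y')\big)\,\phi\big(r_\theta(y)-r_\theta(y')\big).\end{aligned}\tag{3}$$

Under $E^\pi$, the trajectories $y,y'$ are independent rollouts of $\pi$ from a common prompt $x\sim\mathcal D$. This is the sampling model differentiated in (11)–(12) of the BARS paper. A pair contributes only if $y$ succeeds and $y'$ fails.

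The lower-level solution $\pi_{r_\theta}$ maximizes $V^\pi_\theta(s)$ at every state. For $\lambda\ge0$, the upper level minimizes

$$\mathcal L(\theta)=L(\theta,\pi_{r_\theta}),\qquad L(\theta,\pi)=E^\pi\big[l_{\rm ce}(\theta;y)+\lambda\, l_{\rm dpo}(\theta;y,y')\big]\ge0.\tag{4}$$

## 5 ALGORITHM AND CONVERGENCE GUARANTEE

**Algorithm 1** BARS (Anonymous, 2026). Start from $\theta_0$ and $\pi_0=\pi_{\rm ref}$. For $k=0,\ldots,K-1$:

1. Draw $B$ prompts from $\mathcal D$. For the $n$-th prompt, draw $m\ge2$ independent rollouts $y^{(n,1)},\ldots,y^{(n,m)}$ of $\pi_k$.
2. Set $\pi_{k+1}=F_{\theta_k}(\pi_k)$, with $F$ as in (5).
3. Set $\theta_{k+1}=\theta_k-\alpha g_k$, with $g_k$ as in (8).

When $\lambda=0$, no pairs are needed and $m=1$ is also allowed.

**Policy Update.** One step of soft policy iteration is the map

$$F_\theta(\pi)(a|s)\propto\pi_{\rm ref}(a|s)\exp\big(Q^\pi_\theta(s,a)/\beta\big).\tag{5}$$

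**Lemma 1** (Finite memory). *For any $\vartheta_1,\ldots,\vartheta_T\in\mathbb R^d$, the policy*
$$\Pi(\vartheta_1,\ldots,\vartheta_T)=F_{\vartheta_1}\circ\cdots\circ F_{\vartheta_T}(\pi)$$
*does not depend on $\pi$. Moreover, $\Pi(\theta,\ldots,\theta)$ is the unique lower-level solution $\pi_{r_\theta}$.*

In particular, $\pi_k=\Pi(\theta_{k-1},\ldots,\theta_{k-T})$ for every $k\ge T$.

**Reward Alignment.** Let $R_t=\sum_{i=t}^T\gamma^{i-t}\nabla_\theta r_\theta(S_i,A_i)$. For a parameter $\theta$ and a policy $\pi$, define

$$\Delta(y)=\frac1\beta\sum_{t=1}^T\Big(E^\pi[R_t\mid s_t,a_t]-E^\pi[R_t\mid s_t]\Big),\tag{6}$$

$$h_{\rm ce}(y)=\nabla_\theta l_{\rm ce}+l_{\rm ce}\,\Delta(y),\qquad h_{\rm dpo}(y,y')=\nabla_\theta l_{\rm dpo}+l_{\rm dpo}\,\big(\Delta(y)+\Delta(y')\big).\tag{7}$$

The estimator evaluates these at $(\theta_k,\pi_k)$:

$$g_k=\frac1B\sum_{n=1}^B\Big[\frac1m\sum_{j}h_{\rm ce}(y^{(n,j)})+\frac{\lambda}{N^{(n)}}\sum_{i\ne j}h_{\rm dpo}(y^{(n,i)},y^{(n,j)})\Big].\tag{8}$$

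The normalizer $N^{(n)}$ is specified below. Following the usage in (30) of the BARS paper, $\nabla L(\theta,\pi)$ denotes the full hypergradient formula evaluated at $\pi$:

$$\nabla L(\theta,\pi)\triangleq E^\pi\big[h_{\rm ce}(y)+\lambda\,h_{\rm dpo}(y,y')\big].\tag{9}$$

**Lemma 2** (Hypergradient). *The objective $\mathcal L$ is differentiable, and $\nabla\mathcal L(\theta)=\nabla L(\theta,\pi_{r_\theta})$.*

**Remark (the DPO normalizer).** Let $E_k$ denote expectation given the history before iteration $k$. The original proof, in its (26), (27), and (30), uses the identity

$$E_k[g_k]=\nabla L(\theta_k,\pi_k).\tag{10}$$

By linearity, (10) holds for the *fixed normalizer* $N^{(n)}=m(m-1)$. The BARS paper prints the *pair-count normalizer* $N^{(n)}=\bar m^{(n)}(m-\bar m^{(n)})$, where $\bar m^{(n)}$ counts the successes and the DPO term is zero if $N^{(n)}=0$.

The choice is irrelevant when $\lambda=0$. For $m\in\{2,3\}$, every nonzero pair count equals $m-1$, so the printed algorithm is the fixed-normalizer algorithm with weight $m\lambda$. The two choices differ in substance only when $m\ge4$ and $\lambda>0$.

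The next assumption is that of the BARS paper.

**Assumption 1.** *There are constants $C,\bar C,\tilde C$ with $\|\nabla_\theta\log\pi_\theta(a|s)\|\le C$, $\|\nabla^2_{\theta\theta}\log\pi_\theta(a|s)\|\le\bar C$, and $|r_\theta(s,a)|\le\tilde C$ for all $\theta,s,a$.*

**Theorem 1.** *Let Assumption 1 hold and let $\alpha\propto1/\sqrt K$. With either normalizer, on every sample path,*

$$\frac1K\sum_{k=0}^{K-1}\max_{s,a}\big|\log\pi_{k+1}(a|s)-\log\pi_{r_{\theta_k}}(a|s)\big|=O\Big(\frac1{\sqrt K}\Big).\tag{11}$$

*Whenever (10) holds, and in particular with the fixed normalizer,*

$$\frac1K\sum_{k=0}^{K-1}E\Big[\|\nabla L(\theta_k,\pi_k)\|^2+\|\nabla\mathcal L(\theta_k)\|^2\Big]=O\Big(\frac1{\sqrt K}\Big).\tag{12}$$

*The implied constants depend only on $T,\gamma,\beta,\lambda,C,\bar C,\tilde C$, and $\alpha\sqrt K$.*

Appendix A contains the entire proof, including the lemmas. The next two results are not needed for it and are proved in Appendix B.

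**Corollary 1.** *Under the same assumption and step size, the left side of (11) is $O(1/K)$.*

**Proposition 1.** *Use the pair-count normalizer and $\alpha\propto1/\sqrt K$.*

*(i) Under Assumption 1, the left side of (12) is at most $O(1/\sqrt K)+c'\lambda^2$, where $c'$ is independent of $K$ and $\lambda$.*

*(ii) For every $m\ge4$ and $\lambda,\beta>0$, there is an instance satisfying Assumption 1 on which*
$$\liminf_{K\to\infty}\frac1K\sum_{k=0}^{K-1}E\|\nabla L(\theta_k,\pi_k)\|^2>0.$$

Thus no proof can establish (12) for the printed estimator in general.

## 6 CONCLUSION

Over $T$ turns, soft policy iteration remembers only its last $T$ rewards. This makes BARS a stochastic gradient method with bounded delay, whose convergence follows from one Lipschitz lemma and one descent inequality. The same view removes the dependence on the sizes of the state and action spaces and gives a faster lower-level rate.

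## A PROOFS

### A.1 Proof of Lemma 1

By (1), $Q^\pi_\theta$ at a given turn involves $\pi$ only at later turns. Hence, if two policies agree on the last $j$ turns, where $0\le j<T$, their images under $F_\theta$ agree on the last $j+1$ turns. Starting from $j=0$, any two policies agree everywhere after the same $T$ updates. This proves the first claim.

Let $\pi^*=F_\theta^T(\pi_{\rm ref})$, with values $Q^*$ and $V^*$. The first claim gives $F_\theta(\pi^*)=F_\theta^T(F_\theta(\pi_{\rm ref}))=\pi^*$. By (5), $Q^*(s,a)-\beta\rho^{\pi^*}(s,a)$ is then independent of $a$, so by (1) it equals $V^*(s)$. That is,

$$\beta\rho^{\pi^*}(s,a)=Q^*(s,a)-V^*(s),\qquad V^*(s)=\beta\log\sum_a\pi_{\rm ref}(a|s)e^{Q^*(s,a)/\beta}.\tag{13}$$

For any policy $\pi$, average $V^*=Q^*-\beta\rho^{\pi^*}$ over $a\sim\pi(\cdot|s)$ and subtract (1):

$$V^*(s)-V^\pi_\theta(s)=\beta\,{\rm KL}\big(\pi(\cdot|s)\,\|\,\pi^*(\cdot|s)\big)+\gamma E^\pi\big[V^*(S')-V^\pi_\theta(S')\mid s\big].\tag{14}$$

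Backward induction gives $V^*\ge V^\pi_\theta$, with equality at all states only if $\pi=\pi^*$. ∎

### A.2 Proof of Lemma 2

By (1), (13), and backward induction, $Q^*$ and $V^*$ are differentiable in $\theta$, with

$$\nabla Q^*(s,a)=\nabla r_\theta(s,a)+\gamma E[\nabla V^*(S')\mid s,a],\qquad \nabla V^*(s)=E_{a\sim\pi^*(\cdot|s)}[\nabla Q^*(s,a)].$$

Unrolling gives $\nabla Q^*(s_t,a_t)=E^{\pi^*}[R_t\mid s_t,a_t]$ and $\nabla V^*(s_t)=E^{\pi^*}[R_t\mid s_t]$. By (13), the quantity (6) at $\pi=\pi^*$ is therefore $\sum_t\nabla\log\pi^*(a_t|s_t)$. Since $\mathcal D$ and $P$ do not depend on $\theta$, this is the gradient of the log-probability of $y$. For a pair, that gradient is $\Delta(y)+\Delta(y')$. Applying the product rule to the finite sum (4) gives (9). ∎

### A.3 Preliminary Result for Theorem 1

Write $u=(\theta,\vartheta_1,\ldots,\vartheta_T)$, and let $\|u\|$ be the largest Euclidean norm of its blocks. Define

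$$\Gamma(u)=\nabla L\big(\theta,\Pi(\vartheta_1,\ldots,\vartheta_T)\big).$$

**Lemma 3** (Regularity). *Under Assumption 1, there is a constant $c=c(T,\gamma,\beta,\lambda,C,\bar C,\tilde C)$ such that $\Gamma(u)$ and every $\rho^{\Pi(\vartheta_1,\ldots,\vartheta_T)}(s,a)$ are bounded by $c$ and are $c$-Lipschitz in $u$. Moreover, $\|\rho^{\pi_k}\|_\infty$, $\|\nabla L(\theta_k,\pi_k)\|$, and $\|g_k\|$ are at most $c$ for every $k$.*

*Proof.* Call a scalar or vector function $f_u(z)$ *regular* if it is bounded and Lipschitz in $u$, uniformly in $z$, with constants depending only on the listed quantities. Here $z$ may collect states, actions, or trajectories. Three kinds of operations preserve regularity.

(a) *Sums, products, and composition with $\phi$ or $\phi'$.* Both of these functions are 1-Lipschitz.

(b) *The map $f\mapsto\log\sum_a\pi_{\rm ref}(a|s)e^{f(s,a)}$.* It sends $0$ to $0$ and is 1-Lipschitz in the supremum norm.

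(c) *The expectations $E^\pi[\,\cdot\,]$, $E^\pi[\,\cdot\mid s]$, and $E^\pi[\,\cdot\mid s,a]$, when $\rho^\pi$ is regular.* To see this, let $p$ and $q$ be the laws being averaged over at $u$ and $u'$. They have the same support. On it, $\log p-\log q$ is a sum of at most $2T$ increments of $\rho^\pi$, and is thus $O(\|u-u'\|)$. Summing the scalar inequality $|p-q|\le(p+q)|\log p-\log q|$ gives

$$\|p-q\|_1\le2\|\log p-\log q\|_\infty.\tag{15}$$

Therefore $\|E_pf_u-E_qf_{u'}\|\le\|f_u\|_\infty\|p-q\|_1+\|f_u-f_{u'}\|_\infty=O(\|u-u'\|)$.

By (2) and Assumption 1, $r_\vartheta$ and $\nabla r_\vartheta$ are regular for each block $\vartheta$ of $u$. If $\rho^\pi$ is regular, then so is $Q^\pi_\vartheta$ by (a) and (c). By (b), so is

$$\rho^{F_\vartheta(\pi)}(s,a)=Q^\pi_\vartheta(s,a)/\beta-\log\sum_{a'}\pi_{\rm ref}(a'|s)e^{Q^\pi_\vartheta(s,a')/\beta}.$$

Since $\rho^{\pi_{\rm ref}}=0$, every policy obtained from $\pi_{\rm ref}$ by at most $T$ updates has regular $\rho^\pi$. For such a policy, (3), (6), (7), and (9) are regular by (a) and (c).

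This covers $\Pi$ and $\Gamma$. By Lemma 1, it also covers every $\pi_k$. Finally, $\|g_k\|\le\|h_{\rm ce}\|_\infty+\lambda\|h_{\rm dpo}\|_\infty$, because the pair sum in (8) has at most $N^{(n)}$ nonzero terms. ∎

### A.4 Proof of Theorem 1 (Lower-Level Convergence)

Each iteration moves the parameter by at most $c\alpha$. For $k\ge T$, the parameters $\theta_k,\ldots,\theta_{k-T}$ thus lie within $cT\alpha$ of $\theta_k$. By Lemma 1,

$$\pi_{k+1}=\Pi(\theta_k,\ldots,\theta_{k-T+1}),\qquad \nabla L(\theta_k,\pi_k)=\Gamma(\theta_k,\ldots,\theta_{k-T}).$$

Replacing every argument by $\theta_k$ turns these into $\pi_{r_{\theta_k}}$ and $\nabla\mathcal L(\theta_k)$, by Lemmas 1 and 2. With $\varepsilon=c^2T\alpha$, Lemma 3 gives

$$\|\log\pi_{k+1}-\log\pi_{r_{\theta_k}}\|_\infty\le\varepsilon,\qquad\|\nabla L(\theta_k,\pi_k)-\nabla\mathcal L(\theta_k)\|\le\varepsilon\qquad(k\ge T).\tag{16}$$

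For $k<T$, both quantities are at most $2c$. The left side of (11) is therefore at most $\varepsilon+2cT/K=O(1/\sqrt K)$. ∎

### A.5 Proof of Theorem 1 (Upper-Level Convergence)

The gradient $\nabla\mathcal L(\theta)=\Gamma(\theta,\ldots,\theta)$ is $c$-Lipschitz, and $\|g_k\|\le c$. Writing $\bar g_k=E_k[g_k]$, we obtain

$$E_k[\mathcal L(\theta_{k+1})]\le\mathcal L(\theta_k)-\alpha\langle\nabla\mathcal L(\theta_k),\bar g_k\rangle+\tfrac12c^3\alpha^2.$$

Substitute $2\langle v,w\rangle=\|v\|^2+\|w\|^2-\|v-w\|^2$, take expectations, and sum over $k$. Since $\mathcal L\ge0$,

$$\frac1K\sum_{k=0}^{K-1}E\big[\|\bar g_k\|^2+\|\nabla\mathcal L(\theta_k)\|^2\big]\le\frac{2\mathcal L(\theta_0)}{\alpha K}+c^3\alpha+\frac1K\sum_{k=0}^{K-1}E\|\bar g_k-\nabla\mathcal L(\theta_k)\|^2.\tag{17}$$

Under (10), the left side is that of (12). The last term is then at most $\varepsilon^2+4c^2T/K=O(1/K)$ by Appendix A.4. The other two terms are $O(1/\sqrt K)$ because the losses are bounded. ∎

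## B ADDITIONAL RESULTS

### B.1 Proof of Corollary 1

Fix $k\ge T$ and write $\pi^*=\pi_{r_{\theta_k}}$. As in (16), $\|\log\pi_k-\log\pi^*\|_\infty\le\varepsilon$. Adding the reverse KL divergence and using (15), we get at every state

$${\rm KL}(\pi_k\|\pi^*)\le\sum_a(\pi_k-\pi^*)\log\frac{\pi_k}{\pi^*}\le2\varepsilon^2.$$

By (14) and (1), $\delta=(Q^*-Q^{\pi_k}_{\theta_k})/\beta$ takes values in $[0,2T\varepsilon^2]$. Since $\pi_{k+1}\propto\pi^*e^{-\delta}$, it follows that $\|\log\pi_{k+1}-\log\pi^*\|_\infty\le2T\varepsilon^2$. The left side of (11) is at most $2T\varepsilon^2+2cT/K=O(1/K)$. ∎

### B.2 Proof of Proposition 1

**Part (i).** Inequalities (16) and (17) hold for either normalizer. The CE estimator is unbiased, so $\|\bar g_k-\nabla L(\theta_k,\pi_k)\|\le2\lambda\|h_{\rm dpo}\|_\infty$. The bound on $h_{\rm dpo}$ does not involve $\lambda$. Hence (17) bounds the average of $E\|\nabla\mathcal L(\theta_k)\|^2$ by $O(1/\sqrt K)$ plus a constant times $\lambda^2$. By (16), a bound of the same form holds for $\nabla L(\theta_k,\pi_k)$.

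**Part (ii).** We construct a periodic instance on which the parameter drifts in one direction forever.

Take $T=1$, $\theta\in\mathbb R$, actions $\{0,1,2\}$, and uniform $\pi_{\rm ref}$. Only action $0$ succeeds. By (13), $\pi_{r_\theta}\propto(e^{r_{\rm succ}}\pi_\theta)^{1/\beta}$. We may therefore prescribe any smooth, positive, 1-periodic $\pi_{r_\theta}$ by taking $\pi_\theta\propto e^{-r_{\rm succ}}\pi_{r_\theta}^\beta$. Assumption 1 then holds by periodicity.

*Step 1: one prompt.* Write $\pi_{r_\theta}=(p,(1-p)q,(1-p)(1-q))$. Since $r_\theta(0)-r_\theta(a)=\beta\log(p/\pi_{r_\theta}(a))$, the expected DPO loss is

$$D(p,q)=p^2\Big[\psi\Big(\frac{(1-p)q}{p}\Big)+\psi\Big(\frac{(1-p)(1-q)}{p}\Big)\Big],\qquad\psi(v)=v\log(1+v^\beta).$$

The derivative $\psi'(v)=\log(1+v^\beta)+\beta v^\beta/(1+v^\beta)$ is strictly increasing. Thus $\partial_qD>0$ for $q>1/2$.

Consider the estimator at $(\theta,\pi_{r_\theta})$. Given the labels, each success–failure pair has mean $E[h_{\rm dpo}]/(p(1-p))$, and $E[h_{\rm dpo}]=dD/d\theta$ by Appendix A.2. Such pairs exist with probability $1-p^m-(1-p)^m$. With $\mathcal L_{\rm ce}$ the CE part of $\mathcal L$, the mean of the estimator is therefore

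$$f(\theta)=\mathcal L_{\rm ce}'(\theta)+\lambda\,w(p)\frac{dD}{d\theta},\qquad w(p)=\frac{1-p^m-(1-p)^m}{p(1-p)}=\sum_{i=0}^{m-2}\big(p^i+(1-p)^i\big).$$

Because $m\ge4$, we have $w'(p)>0$ for $p>1/2$. Let $(p,q)$ travel counterclockwise at constant speed around a circle inside $(1/2,1)^2$, once per unit of $\theta$. The CE term integrates to zero over a period, so Green's theorem gives

$$\int_0^1f(\theta)\,d\theta=\lambda\oint w(p)\,dD=\lambda\iint w'(p)\,\partial_qD\;dp\,dq\triangleq4\mu>0.$$

*Step 2: uniform drift.* Take $n$ equally likely copies of this prompt, with $\theta$ shifted by $j/n$ in copy $j$. The mean becomes the Riemann sum $\frac1n\sum_jf(\theta+j/n)$. Fix $n$ so large that this is at least $3\mu$ for every $\theta$.

If the resulting $\mathcal L$ is constant, add a prompt on which all actions fail and whose loss is smooth, 1-periodic, and nonconstant. Such a prompt exists: its loss $E_{a\sim\pi_{r_\theta}}\log(1+3\pi_\theta(a))$ equals $\log2$ at uniform $\pi_\theta$ and tends to $\log4$ as $\pi_\theta$ concentrates on one action. Give it a probability small enough that the mean stays at least $2\mu$. In either case, $\mathcal L$ is now nonconstant.

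In the algorithm, $\pi_k=\pi_{r_{\theta_{k-1}}}$ for $k\ge1$. So $\bar g_k$ is a smooth function of $(\theta_k,\theta_{k-1})$, periodic in each argument and at least $2\mu$ on the diagonal. Since $|\theta_k-\theta_{k-1}|\le c\alpha$, for large $K$ we have $\bar g_k\ge\mu$ for all $k\ge1$. Consequently,

$$E[\theta_0-\theta_K]\ge\mu\alpha K-O(\alpha).$$

*Step 3: no stationarity.* Let $H(\theta)=\int_0^\theta\mathcal L'(v)^2\,dv$. By periodicity, $H''$ is bounded and $H(\theta)=\kappa\theta+O(1)$, where $\kappa=H(1)>0$. Taylor's theorem gives

$$H(\theta_k)-H(\theta_{k+1})\le c\alpha\,\mathcal L'(\theta_k)^2+O(\alpha^2).$$

Sum over $k$, take expectations, and divide by $c\alpha K$:

$$\frac1K\sum_{k=0}^{K-1}E[\mathcal L'(\theta_k)^2]\ge\frac{\kappa\mu}{c}-O\Big(\frac1{\sqrt K}\Big).$$

By (16), the same lower bound holds with $\nabla L(\theta_k,\pi_k)$ in place of $\mathcal L'(\theta_k)$. ∎

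The failure does not depend on our reading of the objective. Steps 2 and 3 apply equally if the DPO loss is rescaled or conditioned on the labels. Defining $\nabla L(\theta_k,\pi_k)$ to be $\bar g_k$ does not help either, since $\bar g_k\ge\mu$.

### B.3 Variants Covered by the Same Proof

**Soft value iteration.** The BARS paper also writes its policy step as $Q_{k+1}=\mathcal T_{\theta_k}Q_k$ with $\pi_k\propto\pi_{\rm ref}e^{Q_k/\beta}$. Here

$$(\mathcal T_\theta Q)(s,a)=r_\theta(s,a)+\gamma\beta\,E\Big[\log\sum_{a'}\pi_{\rm ref}(a'|S')e^{Q(S',a')/\beta}\,\Big|\,s,a\Big],$$

and the second term is absent at turn $T$. This operator reads only the next turn, preserves regularity by rules (a)–(c), and fixes $Q^*$ by (13). Starting from $Q_0=0$, Lemmas 1 and 3 and Theorem 1 therefore hold for this update too.

**Exact correction term.** Equations (26)–(27) of the BARS paper sample from $\pi_k$ but compute $\Delta$ under $\pi_{r_{\theta_k}}$. This version of (9) is also regular in $u$ and equals $\nabla\mathcal L$ on the diagonal. It lies within $O(\alpha)$ of $\nabla\mathcal L(\theta_k)$ for $k\ge T$, so (12) holds for it as well.

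**Keeping the pair-count normalizer.** One can instead restore (10) by replacing $\Delta(y)+\Delta(y')$ in (7) with the sum of $\Delta$ over all $m$ rollouts of the prompt. The DPO objective is then the expected pair-averaged loss of a group. Appendix A applies with $m$ trajectories in place of two, and with constants that also depend on $m$.

## C LIMITATIONS

Like the original theorem, our results concern exact policy updates and exact conditional expectations in (6). They do not cover the practical PPO, GRPO, or RLOO implementations.

The constant $c$ comes from composing $T$ updates and can grow rapidly with $T$. This growth need enter only the $O(1/K)$ terms of (17) and Corollary 1. Indeed, $\|\Delta\|\le2T^2\sup\|\nabla r_\theta\|/\beta$ for every policy, and Appendix A.2 gives $\|\nabla\log\pi_{r_\theta}(a|s)\|\le2T\sup\|\nabla r_\theta\|/\beta$. Using these two bounds in rules (a) and (c) replaces $c^3$ in (17) by a polynomial in $T$, $1/\beta$, $\lambda$, and the bounds on $r_\theta$ and its first two derivatives.
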